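# Stability of the Viscosity Method for Inconsistent Split Common Null Point Problems between Hilbert Spaces and Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity method for a split common null point problem that has only generalized solutions, with residual $\delta>0$. The range space $E$ is smooth, strictly convex and reflexive, and $c_1\in[1,\infty]$ is the Lipschitz constant of its duality mapping. The linear operator has norm at most one, and the step $\lambda\in(0,2)$ and relaxation $\theta\in(0,1)$ are constant. If $\lambda c_1\le2$, the method converges strongly and its residual tends to $\delta$. If $\theta\lambda c_1>2$, there are problems with an attracting cycle on which the residual exceeds any prescribed multiple of $\delta$. The method follows this cycle when it starts nearby with a small viscosity term. Hence only Hilbert spaces allow an error bound for all such $\lambda$ and $\theta$. In infinite-dimensional $L_p$ spaces the failure occurs above the same threshold for feasibility problems with a single polyhedron.

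**Keywords.** Viscosity approximation method; Split common null point problem; Inconsistent problem; Duality mapping; Attracting cycle

**MSC.** 47H05; 47H09; 47J25; 46B20; 37C25

## 1. Introduction

Let $H$ be a Hilbert space, $E$ a Banach space, and $T:H\to E$ a bounded linear operator. Given maximal monotone operators $A:H\to2^H$ and $B:E\to2^{E^*}$, the *split common null point problem* asks for a point of
$$\Omega=A^{-1}(0)\cap T^{-1}(B^{-1}(0)).$$
For normal cones this is the *split feasibility problem* of Censor and Elfving [2]. Byrne, Censor, Gibali and Reich [3] treated monotone operators between Hilbert spaces, and Takahashi and Yao [4] allowed a Banach range. Their methods are built from
$$M=T^*J(I-Q_\mu^B)T,\qquad S=J_\lambda^A(I-\lambda M),$$
where $J$ is the duality mapping of $E$, $J^A_\lambda$ is the resolvent of $A$, and $Q^B_\mu$ is the metric resolvent of $B$.

Promluang and Kumam [1] combined $S$ with Moudafi's viscosity method [7]. When their parameters $\lambda_n,\gamma_n,\sigma_n$ are constant and $\theta=\gamma(1-\sigma)$, their scheme is
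$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n-\theta)x_n+\theta Sx_n, \tag{1.1}$$
where $f$ is a contraction. In this case their statement reads as follows.

**Theorem 1.1** ([1]). *Let $E$ be uniformly convex and 2-uniformly smooth, and let $J$ have Lipschitz constant $c_1<1/\|T\|^2$. Suppose that $\Omega\ne\emptyset$, $0<\lambda\|T\|^2<2$, $0<\theta<1$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then (1.1) converges strongly to a point of $\Omega$.*

The constant $c_1$ looks out of place here. The results of [4, 5] use the same range of steps with no Lipschitz condition on $J$; see also [6] for two Banach spaces. All these results assume $\Omega\neq\emptyset$, however, and a small error in the data can destroy that assumption. This suggests a question: *what does (1.1) do on a slightly inconsistent problem, and does $c_1$ matter there?*

We show that $c_1$ decides the answer. Normalize $\|T\|\le1$, let $0<\lambda<2$, and write $r(x)=\|Tx-Q^B_\mu Tx\|$ for the residual. Suppose that $S$ has a fixed point. All its fixed points have the same residual $\delta$, which measures the inconsistency. For smooth, strictly convex and reflexive $E$ we prove the following.

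- The root mean square of $r(x_n)$ is always asymptotically comparable to $\delta$ (Proposition 3.1). If $\lambda c_1\le2$, then $r(x_n)\to\delta$ (Theorem 3.2).
- In **every** such space with $\theta\lambda c_1>2$, no function of $\delta$ bounds $\limsup r(x_n)$ over all problems, contractions and starting points (Theorem 3.4).
- In an infinite-dimensional $L_p$ space this happens even for $A=0$ and $B$ the normal cone of a polyhedron. It occurs whenever $\theta\lambda>2/(p-1)$ if $p>2$, and for every step if $1<p<2$ (Theorem 3.8).

The positive statements use standard arguments. The main results are the two constructions.

For Euclidean spaces, Byrne [8] proved convergence of the CQ algorithm in the inconsistent case when a minimizer exists. In Banach spaces, Schöpfer, Schuster and Louis [9] handle noisy data by adaptive steps and a stopping rule. Stable cycles of gradient descent with long steps were constructed for logistic regression in [10], and the method of prescribing a cycle and interpolating the data appears in [11]. Growth of the last-iterate error of nonsmooth subgradient methods is studied in [12, 13]. In particular, Beretta, Cesari, Colomboni and Paudice [12] use new directions at geometrically spaced time scales, as Theorem 3.8 does. Here the error is amplified without bound as soon as the step passes the threshold of the given space.

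## 2. Preliminaries

All spaces are real. Throughout, $E\ne\{0\}$ is smooth, strictly convex and reflexive, and
$$c_1=\sup_{x\ne y}\frac{\|Jx-Jy\|}{\|x-y\|}\in[1,\infty].$$
For an $L_p$ space of dimension at least two, $c_1=p-1$ if $p\ge2$, and $c_1=\infty$ if $1<p<2$ (cf. [15]).

Fix $\mu>0$. We assume $\|T\|\le1$; rescaling reduces the general case to this one, with $\lambda\|T\|^2$ in place of $\lambda$. Our standing conditions are
$$0<\lambda<2,\qquad 0<\theta\le1,\qquad 0\le\alpha_n\le1-\theta,\qquad \alpha_n\to0,$$
and $f:H\to H$ has Lipschitz constant $c_f<1$. Put
$$\tau=\theta\lambda,\qquad W=(1-\theta)I+\theta S .$$
Then (1.1) becomes $x_{n+1}=Wx_n+\alpha_n(f(x_n)-x_n)$. The choice $\alpha_n\equiv0$ is allowed. If $\sum\alpha_n=\infty$, which forces $\theta<1$, we call $\{x_n\}$ a *viscosity sequence*.

Write $e(x)=Tx-Q_\mu^BTx$. By definition, $Je(x)\in\mu B(Q^B_\mu Tx)$. Monotonicity of $B$ gives
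$$\langle Mx-My,x-y\rangle\ge\langle Je(x)-Je(y),e(x)-e(y)\rangle\ge(r(x)-r(y))^2. \tag{2.1}$$
Since $\|Mx\|\le r(x)$, it follows that $r$ is continuous.

The set of *generalized solutions* is $\Gamma=\operatorname{Fix}(S)=(A+M)^{-1}(0)$. We call a problem *admissible* if $A^{-1}(0)$, $B^{-1}(0)$ and $\Gamma$ are nonempty. By (2.1) and monotonicity of $A$, the residual has a constant value $\delta$ on $\Gamma$, the *gap*. It vanishes exactly when $\Omega\neq\emptyset$. For normal cones $A=N_C$ and $B=N_Q$, it is the distance between $T(C)$ and $Q$.

The first lemma is the Baillon–Haddad inequality [14] for $J$.

**Lemma 2.1.** *If $\langle Jx-Jy,x-y\rangle\le L\|x-y\|^2$ for all $x,y$, then*
$$\|Jx-Jy\|^2\le L\langle Jx-Jy,x-y\rangle$$
*for all $x,y$, and so $c_1\le L$. Moreover, $c_1=1$ if and only if $E$ is a Hilbert space.*

*Proof.* The function $\phi(z)=\frac12\|z\|^2-\langle Jy,z\rangle$ is minimal at $y$. Integration along a segment gives
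$$\phi(x+d)\le\phi(x)+\langle Jx-Jy,d\rangle+\tfrac L2\|d\|^2.$$
Minimizing over $d$ yields $\phi(x)-\phi(y)\ge\|Jx-Jy\|^2/(2L)$. Interchange $x$ and $y$ and add.

For $L=1$, the display with $\pm d$ gives $\|x+d\|^2+\|x-d\|^2\le2\|x\|^2+2\|d\|^2$, which implies the parallelogram law. The converse is clear. □

**Lemma 2.2** ([16, 21]). *In a Hilbert space, the sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other. A maximal monotone operator with bounded domain is surjective.*

**Lemma 2.3** ([17]). *Let $S:H\to H$ be nonexpansive with a fixed point, and let $0<\theta<1$. If $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then the sequence $z_{n+1}=\alpha_nu+(1-\alpha_n)((1-\theta)z_n+\theta Sz_n)$ converges strongly to $P_{\operatorname{Fix}(S)}u$.*

**Lemma 2.4** ([18]). *If $0\le a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $b_n\to0$, then $a_n\to0$.*

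**Lemma 2.5** (Rudin–Shapiro [19]; Fejér). *If $m$ is a power of two, there are signs $\varepsilon_n=\pm1$ such that, for all $t$,*
$$\Big|\sum_{n=1}^m\varepsilon_n\cos nt\Big|\le\sqrt{2m},\qquad \sum_{n=1}^m\Big(1-\frac n{m+1}\Big)\cos nt\ge-\frac12 .$$

## 3. Main Result

**Proposition 3.1.** *For an admissible problem, let $\{x_n\}$ satisfy (1.1), and put $\bar r_n=\big(\frac1n\sum_{k<n}r(x_k)^2\big)^{1/2}$. Then*
$$C_\lambda^{-1}\delta\le\liminf\bar r_n\le\limsup\bar r_n\le C_\lambda\delta,\qquad C_\lambda=\frac{\sqrt2+\sqrt\lambda}{\sqrt2-\sqrt\lambda}.$$

*Proof.* Let $x^*\in\Gamma$. Since $J^A_\lambda$ is nonexpansive, (2.1) gives
$$\|Sx-x^*\|^2\le\|x-x^*\|^2-2\lambda(r(x)-\delta)^2+\lambda^2(r(x)+\delta)^2.$$
Also $\|f(x)-x^*\|^2\le\|x-x^*\|^2+C$, where $C=\|f(x^*)-x^*\|^2/(1-c_f)$. Convexity of the squared norm and summation yield
$$\frac2n\sum_{k<n}(r(x_k)-\delta)^2\le\frac\lambda n\sum_{k<n}(r(x_k)+\delta)^2+o(1).$$
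By the triangle inequality, $\sqrt2\,|\bar r_n-\delta|\le\sqrt\lambda\,(\bar r_n+\delta)+o(1)$, and both bounds follow. □

**Theorem 3.2.** *Suppose that $\lambda c_1\le2$. For an admissible problem, every viscosity sequence converges strongly to the point $\bar x=P_\Gamma f(\bar x)$, and $r(x_n)\to\delta$.*

*Proof.* Lemma 2.1 and (2.1) give $\|Mx-My\|^2\le c_1\langle Mx-My,x-y\rangle$. Hence $I-\lambda M$ and $S$ are nonexpansive, $\Gamma$ is closed and convex, and $P_\Gamma f$ has a unique fixed point $\bar x$.

Take $z_n$ from Lemma 2.3 with $u=f(\bar x)$, so that $z_n\to\bar x$. Subtracting the two recursions gives
$$\|x_{n+1}-z_{n+1}\|\le(1-(1-c_f)\alpha_n)\|x_n-z_n\|+\alpha_n\big(\|z_n-\bar x\|+\|z_n-Sz_n\|\big).$$
Lemma 2.4 and continuity of $r$ finish the proof. □

An $N$-periodic sequence $\{X_k\}$ is an *attracting cycle* if there are $R>0$ and linear maps $W_k$ with
$$Wx=X_{k+1}+W_k(x-X_k)\quad\text{for }\|x-X_k\|\le R,$$
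where $\|W_k\|\le1$ and $q:=\|W_{N-1}\cdots W_0\|<1$.

**Lemma 3.3.** *Let $\{X_k\}$ be an attracting cycle. Suppose that $\|x_0-X_0\|\le R/2$ and*
$$\alpha_n\|f(x)-x\|\le(1-q)R/(2N) \tag{3.1}$$
*for all $n$ and all $x$ within distance $R$ of the cycle. Then $x_n-X_n\to0$, so $\limsup r(x_n)=\max_kr(X_k)$.*

*Proof.* Put $D_n=\|x_n-X_n\|$. If $D_{jN}\le R/2$, then $D_n\le R$ during the next $N$ steps, and
$$D_{(j+1)N}\le qD_{jN}+\sum_{jN\le n<(j+1)N}\alpha_n\|f(x_n)-x_n\|\le R/2.$$
By induction this holds for all $j$. The sums tend to zero, so $D_n\to0$. □

For any given $f$, condition (3.1) holds if $\sup\alpha_n$ is small. For any given $\{\alpha_n\}$, it holds for $f(x)=tx$ with $t<1$ close to $1$.

**Theorem 3.4.** *Suppose that $\tau c_1>2$. For all $\delta>0$ and $K>0$ there is an admissible problem with gap $\delta$, with $\dim H<\infty$ and $T$ of rank two, that has an attracting cycle satisfying $\max_kr(X_k)>K\delta$.*

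*Proof.* Replacing $A,B$ by $tA(\cdot/t),tB(\cdot/t)$ multiplies orbits, residuals and the gap by $t$. It therefore suffices to make the ratio of the largest residual to the gap large.

We prescribe a planar orbit consisting of a rapid oscillation and one tall pulse. The oscillation supplies the monotonicity needed for $A$ on average over a period. Extra rotating coordinates then turn this average inequality into a pointwise one. There are five steps.

**Step 1. We choose $T$ and $B$.**

By Lemma 2.1 there are $y_0,y_1\in E$ with
$$\langle Jy_1-Jy_0,y_1-y_0\rangle>\tfrac2\tau\|y_1-y_0\|^2.$$
They are linearly independent because $2/\tau>1$. For $\eta>0$ define
$$T_0(a,b)=\frac1{\sqrt{1+\eta^2}}\Big(\eta a\frac{y_0}{\|y_0\|}+b\frac{y_1-y_0}{\|y_1-y_0\|}\Big).$$
This operator from $\mathbb R^2$ to $E$ is injective and has norm at most one. Put $M_0=T_0^*JT_0$ and $\mathbf w=(0,1)$. For small $\eta$, the function $b\mapsto\langle M_0(T_0^{-1}y_0+b\mathbf w),\mathbf w\rangle$ has a difference quotient greater than $2/\tau$.

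Define a maximal monotone operator $B$ by $B^{-1}=\mu\epsilon_0T_0T_0^*$, where $\epsilon_0>0$. Then $B^{-1}(0)=\{0\}$. For the pair $(T_0,B)$, the definition of the metric resolvent gives
$$e(z)=T_0(z-\epsilon_0Mz),\qquad Mz=M_0(z-\epsilon_0Mz).$$
Thus $M$ is the Yosida approximation of the continuous monotone map $M_0$. It is Lipschitz and positively homogeneous, and it tends pointwise to $M_0$ as $\epsilon_0\to0$.

Fix $\epsilon_0$ so small that the above difference quotient exceeds $2/\tau$ for $M$ as well. Lipschitz functions are absolutely continuous, so there is $\mathbf z\in\mathbb R^2$, with positive first coordinate, such that
$$g(b)=\langle M(\mathbf z+b\mathbf w),\mathbf w\rangle\quad\text{satisfies}\quad L:=g'(0)>2/\tau .$$
The residual $r$ is continuous, positively homogeneous and nonzero away from the origin. Hence it is comparable to the Euclidean norm on $\mathbb R^2$.

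Put $\nu=2/\theta-1$ and $\omega=\nu(L-2/\tau)/2>0$. For $\rho>0$ and $s\in\mathbb R$ define the Lipschitz functions
$$P=\rho\mathbf z-\nu s\mathbf w,\qquad Z=\tfrac2\tau s\mathbf w-M(\rho\mathbf z+s\mathbf w),\qquad u=\rho g(s/\rho)-\rho g(0)-Ls .$$
If $\Delta$ denotes the difference between the values at two arguments, then
$$\langle\Delta Z,\Delta P\rangle=2\omega(\Delta s)^2+\nu\,\Delta s\,\Delta u+\Delta\rho\,\big(\langle\Delta Z,\mathbf z\rangle+\nu g(0)\Delta s\big).$$
Young's inequality gives a constant $C_0>0$ with
$$\langle\Delta Z,\Delta P\rangle\ge\omega(\Delta s)^2+\nu\,\Delta s\,\Delta u-C_0(\Delta\rho)^2. \tag{3.2}$$
Fix $\epsilon\in(0,1)$ with $C_0\epsilon^2+12\nu\epsilon\le\omega/2$. Since $g'(0)=L$, there is $\rho_*>0$ such that $|u(\rho,s)|\le\epsilon$ for $\rho\ge\rho_*$ and $|s|\le5$.

**Step 2. We define the planar part of the cycle.**

Let $m$ be a power of two. With the signs of Lemma 2.5, put
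$$s(t)=3+\sum_{n=1}^m\hat s_n\cos nt,\qquad \hat s_n=\frac{\varepsilon_n}{\sqrt m},$$
$$\rho(t)=\rho_*+1+\sum_{n=1}^m\hat\rho_n\cos nt,\qquad\hat\rho_n=\frac\epsilon{\sqrt m}\Big(1-\frac n{m+1}\Big).$$
Then $1\le s\le5$ and $\rho\ge\rho_*$. Let $N>2m$ be even, and set $h=2\pi/N$, $t_k=kh$, $s_k=s(t_k)$ and $\rho_k=\rho(t_k)$. Evaluation at zero and discrete orthogonality give
$$\rho_0\ge\frac{\epsilon\sqrt m}2,\qquad\frac1N\sum_{k<N}\rho_k^2\le(\rho_*+1)^2+1. \tag{3.3}$$

Let $H=\mathbb R^2\oplus\mathbb C^m$ with its real inner product, and let $T(z,v)=T_0z$. On $H$ the operator $M$ acts as $(z,v)\mapsto(Mz,0)$. The cycle will be
$$X_k=\big(\rho_k\mathbf z+(-1)^ks_k\mathbf w,\ v_k^1,\dots,v_k^m\big).$$
The equation $WX_k=X_{k+1}$ is equivalent to $a_k\in Ap_k$, where
$$p_k=X_k+\frac{X_{k+1}-X_k}\theta,\qquad a_k=\frac{X_k-X_{k+1}}\tau-MX_k. \tag{3.4}$$

Fix $k\not\equiv j\pmod N$. From now on, $\Delta$ is the value at $k$ minus the value at $j$. Put $d=\operatorname{dist}(t_k-t_j,2\pi\mathbb Z)$ if $k-j$ is even, and $d=1$ otherwise. In Steps 2–4, the constants in $O(\cdot)$ may depend on $m$ but not on $N,k,j$.

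The planar components of $p_k$ and $a_k$ are
$$P(\rho_k,(-1)^ks_k)+D_k/\theta\quad\text{and}\quad Z(\rho_k,(-1)^ks_k)-D_k/\tau,$$
where $D_k=(\rho_{k+1}-\rho_k)\mathbf z-(-1)^k(s_{k+1}-s_k)\mathbf w$. Here $\Delta D=O(hd)$, while $\Delta P$ and $\Delta Z$ are $O(d)$.

Put $u_k=(-1)^ku(\rho_k,(-1)^ks_k)$. Then $|u_k|\le\epsilon$ and $u_k-u_j=O(d)$. Define
$$\Sigma=\omega(s_k-s_j)^2+\nu(s_k-s_j)(u_k-u_j)-C_0(\rho_k-\rho_j)^2.$$
Apply (3.2) to the arguments $(\rho_k,(-1)^ks_k)$ and $(\rho_j,(-1)^js_j)$. Its right side is $\Sigma$ when $k-j$ is even. When $k-j$ is odd, it is
$$\Sigma+4\omega s_ks_j+2\nu(s_ku_j+s_ju_k)\ge\Sigma+\omega.$$
So the planar contribution to $\langle\Delta a,\Delta p\rangle$ is at least
$$\Sigma+\omega\,\mathbf 1_{\{k-j\text{ odd}\}}-O(hd^2). \tag{3.5}$$

**Step 3. We define the rotating coordinates.**

For $1\le n\le m$ put
$$\psi_k^n=\hat s_n(\omega s_k+\nu u_k)-C_0\hat\rho_n\rho_k,\qquad \hat\psi_n=\frac1N\sum_{k<N}\psi_k^ne^{-int_k},\qquad\phi_k^n=\psi_k^n-\hat\psi_ne^{int_k}.$$
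The numbers $\psi^n_k$ are real, so
$$\sum_n\langle\Delta\psi^n,\Delta e^{int}\rangle=\Sigma. \tag{3.6}$$
Define $b^n_0=0$ and $b^n_{k+1}=e^{inh}b^n_k+h\phi^n_k$. Since $\sum_{k<N}\phi^n_ke^{-int_k}=0$, this sequence is $N$-periodic. It is $O(1)$ and has increments $O(h)$. Hence $\Delta b^n=O(d)$, and we also have $\Delta\phi^n=O(d)$. Set
$$v_k^n=\sqrt\tau\,\big(h^{-3/4}e^{int_k}+h^{-1/4}b_k^n\big).$$
Its increments are
$$\dot v^n_k:=v^n_{k+1}-v^n_k=(e^{inh}-1)v^n_k+\sqrt\tau\,h^{3/4}\phi^n_k.$$
We have $\Delta v^n=O(h^{-3/4}d)$, $\Delta\dot v^n=O(h^{1/4}d)$ and $\operatorname{Re}(e^{inh}-1)=O(h^2)$. By (3.4), this coordinate contributes
$$-\frac1\tau\langle\Delta\dot v^n,\Delta v^n\rangle-\frac1{\theta\tau}|\Delta\dot v^n|^2=-\langle\Delta\phi^n,\Delta e^{int}\rangle+O(h^{1/2}d^2)$$
to $\langle\Delta a,\Delta p\rangle$. Put $\kappa_n=|e^{in(t_k-t_j)}-1|^2$. Summing over $n$ and using (3.5) and (3.6), we obtain
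$$\langle\Delta a,\Delta p\rangle\ge\sum_{n=1}^m\kappa_n\operatorname{Re}\hat\psi_n+\omega\,\mathbf 1_{\{k-j\text{ odd}\}}-O(h^{1/2}d^2). \tag{3.7}$$

**Step 4. We show that the pairs $(p_k,a_k)$ are strictly monotone.**

Put $\hat u_n=\frac1N\sum_{k<N}u_k\cos nt_k$. Then
$$\operatorname{Re}\hat\psi_n=\tfrac12\omega\hat s_n^2-\tfrac12C_0\hat\rho_n^2+\nu\hat s_n\hat u_n.$$
Bessel's inequality and the Cauchy–Schwarz inequality give $\sum_n|\hat s_n\hat u_n|\le\epsilon$.

Let $\bar\kappa=\frac1m\sum_{n=1}^m\kappa_n$. Averaging $\kappa_n\le2\kappa_l+2\kappa_{|n-l|}$ over $1\le l\le m$ shows that $\kappa_n\le6\bar\kappa$ for $n\le m$. Consequently,
$$\sum_n\kappa_n\operatorname{Re}\hat\psi_n\ge\Big(\frac\omega2-\frac{C_0\epsilon^2}2-6\nu\epsilon\Big)\bar\kappa\ge\frac{\omega\kappa_1}{4m}.$$
For even $k-j$ we have $\kappa_1\ge4d^2/\pi^2$. Thus, for large $N$, (3.7) gives
$$\langle a_k-a_j,p_k-p_j\rangle>0\qquad(k\not\equiv j).$$

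**Step 5. We construct $A$.**

There are finitely many of these strict inequalities. Hence the set
$$\{(p_k,a):\ 0\le k<N,\ \|a-a_k\|\le\eta'\}$$
is monotone for some $\eta'>0$. Extend it to a maximal monotone operator, and add the normal cone of a closed ball containing every $p_k$ in its interior. Call the sum $A$. By Lemma 2.2, both $A$ and $A+M$ are maximal monotone and surjective. The problem is therefore admissible.

The resolvent $J^A_\lambda$ equals $p_k$ near $p_k+\lambda a_k=X_k-\lambda MX_k$. So $\{X_k\}$ is an attracting cycle, with $W_k=(1-\theta)I$.

By (3.3), the root mean square of $r(X_k)$ is positive and bounded independently of $m$. Proposition 3.1, with $\alpha_n\equiv0$, shows that the same is true of the gap. On the other hand, (3.3) gives $r(X_0)\ge c\sqrt m$ with $c>0$ independent of $m$. Taking $m$ large completes the proof. □

**Corollary 3.5.** *For $0<\lambda<2$ the following are equivalent.*

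(i) $\lambda c_1\le2$.

(ii) *For every $\theta\in(0,1)$, every viscosity sequence of every admissible problem converges strongly to a generalized solution.*

(iii) *For every $\theta\in(0,1)$ there is a function $\Phi:[0,\infty)\to[0,\infty)$ such that all these sequences satisfy $\limsup r(x_n)\le\Phi(\delta)$.*

*These conditions hold for all $\lambda\in(0,2)$ if and only if $E$ is a Hilbert space.*

*Proof.* Theorem 3.2 gives (i)⇒(ii), and (ii) implies (iii) with $\Phi(\delta)=\delta$. If (i) fails, choose $\theta<1$ with $\theta\lambda c_1>2$. Then Theorem 3.4 and Lemma 3.3 contradict (iii). The last assertion follows from Lemma 2.1. □

### 3.1 Split Feasibility Problems in $L_p$ Spaces

Theorem 3.4 uses a general monotone operator $A$. We now take $A=0$ and $B=N_Q$, so that
$$W=I-\tau T^*J(I-P_Q)T,\qquad r(x)=\operatorname{dist}(Tx,Q).$$
The scheme then depends on $\lambda$ and $\theta$ only through $\tau$. If $\tau c_1<2$, write $\tau=\theta'\lambda'$ with $\tau<\lambda'<2/c_1$. Theorem 3.2, applied to a tail of the sequence, gives convergence for admissible problems.

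For the rest of this section, $E$ is an infinite-dimensional $L_p$ space, $1<p<\infty$, and $\tau c_1>2$. We need two lemmas.

**Lemma 3.6.** *There are $L>2/\tau$ and $b_*>0$ with the following property. For every $m$ there are an operator $T:\mathbb R\oplus\mathbb R^{m+1}\to E$ with $\|T\|\le1$, constants $\xi_*,K_m>0$, and unit vectors $e_\zeta\in E$, indexed by $\zeta=(b,\xi)$ with $|b|\le b_*$ and $|\xi|\le\xi_*$, such that*
$$T^*Je_\zeta=\zeta,\qquad\langle Je_\zeta,e_{\zeta'}\rangle\ge1-\frac{(b-b')^2}{2L}-K_m|\xi-\xi'|^2.$$

*Proof.* Let $w$ be a random variable taking two opposite values with probability $\epsilon/2$ each, and zero otherwise. Then $\mathbb Ew^2/\|w\|_p^2=\epsilon^{1-2/p}$. Take $\epsilon=1$ if $p>2$, and $\epsilon$ small if $p<2$. We can then scale $w$ and choose $L$ so that
$$\|w\|_p<1,\qquad (p-1)\mathbb Ew^2>L>2/\tau.$$
Adjoin independent random signs $\varepsilon_0,\dots,\varepsilon_m$. The $L_p$ space of this finite probability space embeds isometrically in $E$. For small $\eta>0$, the operator $T(y,v)=yw+\eta\sum v_l\varepsilon_l$ has norm at most one.

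Put $p'=p/(p-1)$ and
$$u_\zeta=a(\zeta)+\frac{bw}{\mathbb Ew^2}+\frac1\eta\sum\xi_l\varepsilon_l ,$$
where the scalar $a(\zeta)$ is determined by $u_\zeta>0$ and $\mathbb Eu_\zeta^{p'}=1$. The implicit function theorem gives a smooth $a$ near zero, with
$$a(0)=1,\qquad-\partial_b^2a(0)=\frac1{(p-1)\mathbb Ew^2}<\frac1L.$$
The function $a(b,0)$ does not depend on $m$. Choose $b_*$ so that $u_{(b,0)}>0$ and $-\partial_b^2a(b,0)<1/L$ for $|b|\le b_*$. By the implicit function theorem and compactness, there are $\xi_*$ and $K_m$ such that $a$ is smooth on the stated range and $-\nabla^2a\le\operatorname{diag}(1/L,2K_mI)$ there.

Let $e_\zeta=u_\zeta^{p'-1}$. This is a unit vector, and $Je_\zeta$ restricts to $u_\zeta$ on the embedded space. Hence $T^*Je_\zeta=\zeta$. Differentiating $\mathbb Eu^{p'}=1$ shows that $e_{\zeta'}$ annihilates the derivative of $u$ at $\zeta'$. Therefore
$$\langle Je_\zeta,e_{\zeta'}\rangle=1+\big[a(\zeta)-a(\zeta')-\langle\nabla a(\zeta'),\zeta-\zeta'\rangle\big]\,\mathbb Ee_{\zeta'}.$$
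Now use Taylor's formula and $0<\mathbb Ee_{\zeta'}\le1$. □

The next lemma uses the classical square-root construction of interval dynamics (cf. [20]).

**Lemma 3.7.** *Let $\Lambda>1$, $s>0$, and let $\mathcal A$ be a finite alphabet. There are $D\in\mathbb N$, $c>0$ and a map $G:\mathbb R\to\mathbb R$, with $G(0)=0$ and all difference quotients in $[-\Lambda^2,1/\Lambda]$, having the following property. For every $n$-periodic sequence $(\omega_j)$ in $\mathcal A$, there is a $Dn$-periodic orbit $z_{k+1}=G(z_k)$ in $[-s,s]$ such that, for $0\le l,l'<D$,*
$$|z_{Dj+l}-z_{Dj'+l'}|\ge c\quad\text{whenever }(\omega_j,l)\ne(\omega_{j'},l').$$

*Proof.* Write $\mathcal A=\{0,\dots,a-1\}$. The coding $\omega\mapsto\sum_j2\omega_j(2a)^{-j}$ realizes the one-sided shift as a Lipschitz self-map $R$ of a compact set $Y\subset\mathbb R$.

For $\gamma>1$ and large $t$, define $R'$ on $(t+Y)\cup(-t-\gamma Y)$ by
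$$R'(t+y)=-t-\gamma y,\qquad R'(-t-\gamma y)=t+R(y).$$
Its difference quotients equal $-\gamma$ on the first piece and have modulus at most $\operatorname{Lip}(R)/\gamma$ on the second. Between the pieces they tend uniformly to $-1$ as $t\to\infty$. Finitely many repetitions with $\gamma=\Lambda$ reduce the Lipschitz constant to at most $\Lambda$. One further repetition, with $\gamma=\Lambda^2$, puts all quotients in $[-\Lambda^2,1/\Lambda]$.

The resulting system is conjugate to the map on $\mathcal A^{\mathbb N}\times\{0,\dots,D-1\}$ that advances the second coordinate cyclically and shifts the first once per round. Here $D$ is a power of two. Extend the real map affinely across the gaps, and by constants on the two outer half-lines. The extension has a fixed point. Conjugating by a translation and a dilation moves that point to $0$ and the compact set into $[-s,s]$.

The finitely many sets with prescribed first letter and second coordinate are compact and disjoint. Take $c$ to be their least mutual distance. □

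**Theorem 3.8.** *Let $E$ be an infinite-dimensional $L_p$ space. Suppose that either $1<p<2$ and $0<\tau<2$, or $2<p<\infty$ and $2/(p-1)<\tau<2$. There is $\beta=\beta(p,\tau)\in(0,1)$ with the following property. For every $m\in\mathbb N$ there is an admissible problem with $\dim H\le m+2$, $A=0$, $B=N_Q$ for a polyhedron $Q$, and gap $\delta>0$, that has an attracting cycle satisfying*
$$\max_kr(X_k)\ge\tfrac12(1-\beta)^{-m-1}\delta .$$

*Proof.* One fast coordinate will separate nearby parts of the cycle, while $m+1$ slow coordinates raise the residual. Take $L$ and $b_*$ from Lemma 3.6, and fix $\Lambda>1$ with $L':=(1+\Lambda^2)/\tau<L$. In this proof, the constants in $O(\cdot)$ depend only on $\tau,L,\Lambda$.

**Step 1. We reduce the theorem to finitely many inequalities.**

A *state* is a triple $(x,g,r)$ with $x,g\in\mathbb R\oplus\mathbb R^{m+1}$ and $r>0$. Write $\zeta=g/r=(b,\xi)$. For an ordered pair of states put
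$$\mathcal E=\langle g,x-x'\rangle-r^2+rr'\Big(1-\frac{(b-b')^2}{2L}-K_m|\xi-\xi'|^2\Big).$$
Suppose that we have $N$-periodic states $(X_k,g_k,r_k)$, with every $\zeta_k$ in the range of Lemma 3.6, such that
$$X_{k+1}=X_k-\tau g_k,\qquad\mathcal E_{kj}>0\quad(k\not\equiv j). \tag{3.8}$$
Translate the cycle so that $X_0=0$, and restrict $T$ to $H=\operatorname{span}\{\zeta_k\}$. Put $e_k=e_{\zeta_k}$, $q_k=TX_k-r_ke_k$, and
$$Q=\{y\in E:\langle Je_k,y-q_k\rangle\le0\text{ for all }k\}.$$
By Lemma 3.6, $r_k\langle Je_k,q_k-q_j\rangle\ge\mathcal E_{kj}>0$. Thus $q_k\in Q$, and only the $k$th constraint is active at $q_k$.

For $x$ near $X_k$, the projection of $Tx$ onto the $k$th half-space therefore lies in $Q$. This gives
$$Tx-P_QTx=\big(r_k+\langle\zeta_k,x-X_k\rangle\big)e_k.$$
Hence $r(X_k)=r_k$ and $WX_k=X_{k+1}$, and $W$ is affine near $X_k$ with linear part $W_kx=x-\tau\langle\zeta_k,x\rangle\zeta_k$. Since $|\zeta_k|\le1$,
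$$|W_kx|^2\le|x|^2-\tau(2-\tau)\langle\zeta_k,x\rangle^2.$$
The $\zeta_k$ span $H$, so the product of the $W_k$ has norm less than one. The cycle is attracting.

The set $Q-T(H)$ is the preimage of a finite-dimensional polyhedron under $y\mapsto(\langle Je_k,y\rangle)_k$. It is therefore closed and convex, and has an element of least norm. Thus $r$ attains its minimum at some $x^*$. This point also minimizes $x\mapsto\|Tx-P_QTx^*\|^2$, so $Mx^*=0$. The problem is admissible, and $\delta\le\min r_k$. Proposition 3.1 shows that $\delta>0$.

It remains to arrange (3.8) with $\max r_k/\min r_k$ large.

**Step 2. We prove a local inequality.**

Let $G$ be any map with $G(0)=0$ and difference quotients in $[-\Lambda^2,1/\Lambda]$. Put
$$F(z)=\frac1\tau\int_0^z(t-G(t))\,dt.$$
The difference quotients of $F'$ lie in $[\ell,L']$, where $\ell=(1-1/\Lambda)/\tau>0$. For $\eta\ge0$ and $v^*\in\mathbb R^{m+1}$, let
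$$U(v)=\tfrac\eta2|v-v^*|^2,\qquad\Psi(z,v)=\tfrac12+F(z)+U(v).$$
Consider two states of the form $(x,\nabla\Psi(x),\sqrt{2\Psi(x)})$, with $x=(z,v)$, both satisfying
$$|z|\le s,\qquad U(v)\le s^2,\qquad K_m\eta\le s^2, \tag{3.9}$$
where $s\le1$. Put $\mathcal B=\Psi(x')-\Psi(x)-\langle\nabla\Psi(x),x'-x\rangle$. Then
$$\mathcal E=\mathcal B-\tfrac12(\Delta r)^2-rr'\Big(\frac{(\Delta b)^2}{2L}+K_m|\Delta\xi|^2\Big).$$
Strong convexity, and the argument of Lemma 2.1 applied to $F$, give
$$2\mathcal B\ge\ell(\Delta z)^2+\eta|\Delta v|^2,\qquad 2L'\mathcal B\ge(\Delta F')^2.$$
On the convex set (3.9) we have $1\le r\le1+O(s^2)$, $|F'|\le L's$ and $|\nabla U|\le s\sqrt{2\eta}$. It follows that
$$|\Delta r|\le|\Delta\Psi|=O(s)\sqrt{\mathcal B},\qquad|\Delta b|\le\big(\sqrt{2L'}+O(s)\big)\sqrt{\mathcal B},\qquad|\Delta\xi|=O\big(\sqrt{\eta\mathcal B}\big).$$
Therefore $\mathcal E\ge(1-L'/L-O(s))\mathcal B$. Fix $s$ so small that this coefficient is positive, $L's^2\le\frac12$ and $3s/\tau\le b_*$. We obtain
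$$\mathcal E\ge c_0\big((\Delta z)^2+\eta|\Delta v|^2\big), \tag{3.10}$$
where $s$ and $c_0>0$ are independent of $G$ and $m$.

**Step 3. We construct the slow path.**

Let $0<\beta\le\frac12$ and $\varrho=1-\beta$. Put
$$\psi(t)=\max\{0,\min\{3t+6,\,2-t\}\},\qquad V_l(t)=\varrho^l2^{l/2}\psi(t/2^l)\quad(0\le l\le m).$$
The path $V=(V_l)$ vanishes at both ends of $[-2^{m+1},2^{m+1}]$. Divide this interval into *stages*: $[-1,1]$, of height $0$, and $\pm[2^{n-1},2^n]$, of height $n$, for $1\le n\le m+1$. On a stage $I$ the path has constant derivative $V'_I$.

Let $t\in I$, of height $n$, and let $t'$ belong to a stage of height $n'$. We claim that
$$\langle-V'_I,V(t)-V(t')\rangle\ge\frac{\varrho^n(\varrho^n-\varrho^{n'})_+}{2\beta}-50\varrho^{2n}. \tag{3.11}$$
Indeed, the contribution of coordinate $l$ is:

- zero if $l\le n-2$;
- at least $\varrho^{2l}$ if $n\le l\le n'-2$;
- equal to $\varrho^{2l}(t'-t)/2^l$ if $l\ge\max(n,n')$, and these terms sum to at least $-4\varrho^{2n}$;
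- at least $-9\varrho^{2l}$ for the remaining indices, namely $n-1$ and, if $n'>n$, also $n'-1$.

The total is at least $\sum_{n\le l<n'}\varrho^{2l}-50\varrho^{2n}$. Since $1-\varrho^2\le2\beta$, this proves (3.11). Applying (3.11) to the endpoints of $I$ also gives
$$|I|\,|V_I'|^2\le50\varrho^{2n}. \tag{3.12}$$

Let $1/h$ be a positive integer. Give the stage $I=[a,a+|I|]$ the $N_I=|I|/h$ sample times
$$a+2|I|\big(1-2^{-j/N_I}\big),\qquad0\le j<N_I.$$
List all sample times in increasing order as $t_0,\dots,t_{N-1}$, and put $t_N=2^{m+1}$. If $t_k$ is a sample of a stage $I$ of height $n$, set
$$\rho_k=\varrho^n,\qquad v_k=\sqrt{8\beta\tau/h}\;V(t_k),$$
and extend these sequences periodically.

Put $\eta_I=(1-2^{-1/N_I})/\tau$, so that $\frac1{2N_I}\le\tau\eta_I\le\frac1{N_I}$. Then
$$t_{k+1}-t_k=\tau\eta_I(a+2|I|-t_k)\in[h/2,2h].$$
Consequently $v_{k+1}=v_k-\tau\nabla U_I(v_k)$, where $U_I(v)=\frac{\eta_I}2|v-v_I^*|^2$. Here $v_I^*$ is obtained by extending the scaled path affinely from $I$ to the time $a+2|I|$. From (3.11) and (3.12),
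$$U_I(v_k)\le800\beta\rho_k^2,\qquad\langle\nabla U_I(v_k),v_k-v_j\rangle\ge2\rho_k(\rho_k-\rho_j)_+-800\beta\rho_k^2. \tag{3.13}$$
We require from now on that
$$800\beta\le s^2,\qquad K_mh/\tau\le s^2,\qquad 2h/\tau\le\xi_*^2. \tag{3.14}$$

**Step 4. We add the fast coordinate.**

Let $G$ be as in Step 2, and let $\{z_k\}$ be any $N$-periodic orbit of $G$ in $[-s,s]$. Put $R_k=\sqrt{1+2F(z_k)}$ and
$$X_k=(\rho_kz_k,v_k),\qquad g_k=\frac{X_k-X_{k+1}}\tau,\qquad r_k^2=\rho_k^2R_k^2+2U_I(v_k).$$
We have $\rho_{k+1}/\rho_k\in\{1,\varrho,1/\varrho\}$. By (3.13) and (3.14),
$$\rho_k\le r_k\le2\rho_k,\qquad |b_k|\le3s/\tau\le b_*,\qquad|\xi_k|^2\le1600\beta h/\tau\le\xi_*^2.$$
Moreover $r_k=\rho_k(R_k+O(\beta))$, the first component of $g_k$ is $\rho_k(F'(z_k)+O(\beta))$, and $K_m|\xi_k-\xi_j|^2=O(\beta)$.

Let $\mathcal E^0_{kj}$ be the quantity of Step 2 for $z_k,z_j$ with $\eta=0$. Substitution gives
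$$\begin{aligned}\mathcal E_{kj}={}&\rho_k\rho_j\mathcal E^0_{kj}-\rho_k(\rho_k-\rho_j)\big(R_k^2-z_kF'(z_k)\big)\\&+\langle\nabla U_I(v_k),v_k-v_j\rangle+O(\beta)\,\rho_k\max(\rho_k,\rho_j).\end{aligned}$$
Here $\frac12\le R_k^2-z_kF'(z_k)\le\frac32$. Let $d$ be the absolute difference between the heights of the stages of $k$ and $j$. Then (3.10) and (3.13) yield
$$\frac{\mathcal E_{kj}}{\rho_k\max(\rho_k,\rho_j)}\ge c_0\varrho^d(z_k-z_j)^2+\frac{1-\varrho^d}2-C_1\beta. \tag{3.15}$$
The constant $C_1$ is independent of $G,\beta,m$ and $h$.

**Step 5. We choose the parameters and verify (3.8).**

Fix an integer $\chi>4C_1$. Apply Lemma 3.7 to the alphabet $\{+,-\}\times(\mathbb Z/\chi\mathbb Z)\times\{0,1\}$, obtaining $G$, $D$ and $c$. Fix $\beta\le\min(\frac12,\frac1\chi)$ such that
$$800\beta\le s^2,\qquad C_1\beta<\min(c_0c^2,\tfrac12).$$
These choices do not depend on $m$. Given $m$, take $1/h$ to be a multiple of $D$ so large that (3.14) holds.

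Divide the samples of each stage into blocks of length $D$. Label each block by the sign of its stage, its height modulo $\chi$, and whether it is the last block of the stage. The central stage has sign $+$. Let $\{z_k\}$ be the orbit that Lemma 3.7 assigns to this periodic word.

Let $k\not\equiv j$. There are three cases.

1. If $d\ge\chi$, then $(1-\varrho^d)/2\ge\chi\beta/4>C_1\beta$. So (3.15) gives $\mathcal E_{kj}>0$.
2. If $|z_k-z_j|\ge c$, the right side of (3.15) is at least $\min(c_0c^2,\frac12)-C_1\beta>0$.
3. Otherwise $k$ and $j$ have the same label and the same position in their blocks, and $d<\chi$. They lie in different blocks of one stage, and neither block is the last. Thus $\rho_{k+1}=\rho_k=\rho_j=\rho_{j+1}$. After division by this common value, the two states have the form considered in Step 2 and satisfy (3.9). The function $V_m$ is strictly monotone on each stage, so $v_k\ne v_j$. Hence (3.10) gives $\mathcal E_{kj}>0$.

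This proves (3.8). Finally, $\max r_k\ge1$ and $\delta\le\min r_k\le2\varrho^{m+1}$. □

## 4. Conclusion

The Lipschitz constant of the duality mapping determines whether (1.1) tolerates inconsistent data. For $0<\lambda<2$, the method has an error bound for every relaxation $\theta\in(0,1)$ exactly when $\lambda c_1\le2$. When $\theta\lambda c_1>2$, the residual can return infinitely often to an arbitrarily large multiple of the gap, although its root mean square stays comparable to the gap. In infinite-dimensional $L_p$ spaces, polyhedral feasibility problems already give a multiple that is exponential in $\dim H$.

The examples depend on the prescribed multiple, and we do not claim a single problem with unbounded residuals. For fixed $\theta<1$ and general $A$, our results leave open the range $2/c_1<\lambda\le2/(\theta c_1)$.
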